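# A Self-Contained (5/7 − ε)-Approximation for the Maximum Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hassin and Rubinstein proved that, for every fixed $r<\frac57$, the symmetric maximum traveling salesman problem with nonnegative weights has a polynomial time $r$-approximation. We give a short proof that uses one local search and no matching algorithm.

**Keywords:** Approximation algorithms, local search, maximum traveling salesman.

## 1 Introduction

Throughout, $G=(V,E)$ is a complete undirected graph on $n\ge3$ vertices with edge weights $w(e)\ge0$, and $w(S)$ is the total weight of an edge set $S$. The *maximum traveling salesman problem* asks for a heaviest Hamiltonian cycle, or *tour*. Its weight is written $opt$.

Fisher, Nemhauser and Wolsey [8] obtained the ratio $\frac23$. Hassin and Rubinstein [9] obtained every ratio below $\frac57$. The simplest proof of their theorem that we know of is Serdyukov's earlier algorithm [15], which achieves $\frac34$. It computes a maximum weight cycle cover and a maximum weight matching, moves one edge of each cycle to the matching, and returns the better of two tours. The later ratios $\frac79$ [13] and $\frac45$ [6] need longer arguments. All these results rest on exact weighted matching in nonbipartite graphs [7].

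The work closest to ours is the local search scheme of Bosch-Calvo, Grandoni, Kobayashi and Noguchi [5] for weighted triangle-free 2-matchings, a problem since solved exactly by Mömke [11]. Opening the cycles of its output gives every ratio below $\frac34$. Its analysis is an induction through six cases of graph reductions.

This paper proves the theorem of [9] from first principles: for every fixed $r<\frac57$, a deterministic polynomial algorithm finds a tour of weight at least $r\,opt$. The algorithm maintains one edge set and builds one tour. Instead of forbidding triangles, it charges a small penalty for each odd cycle. Section 2 contains the entire proof. Section 3 recovers the $O(n^3)$ time of [9] for fixed $r$, with a guarantee in expectation as in [9], but with a worse dependence on $r$.

The simplification is that the proof uses no outside result, so the theory of weighted matching drops out. If exact matching algorithms are counted as free, Serdyukov's argument remains shorter, and its ratio is better.

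Several ingredients are known. Local search on a modified objective is the non-oblivious search of [10], and local search on paths and cycles was used for the (1,2)-TSP in [4]. Two copies of each vertex are used for path covers in [3], and unions of two matchings, whose cycles are even, in [1]. The cutting of alternating paths in Lemma 3 is standard [5, 14]. As far as we know, the odd cycle penalty and Lemma 2 are new.

## 2 The algorithm

By a *2-matching* we mean a set $F\subseteq E$ in which every vertex has degree **at most** 2. Its components are paths and cycles. Let $m(C)$ be the weight of a lightest edge of a cycle $C$, and define

$$p(F)=w(F)-\sum_{\text{cycles }C\subseteq F}m(C),\qquad f(F)=w(F)-\frac15\sum_{\text{odd cycles }C\subseteq F}m(C).$$

Deleting a lightest edge of each cycle and joining the resulting paths gives a tour of weight at least $p(F)$. Algorithm *Local_TSP* (Figure 1) is a local search on $f$.

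```
Local_TSP
  input   The weighted graph G and an integer k ≥ 4.
  returns A tour T.
  begin
  if n < k then return an optimal tour, found by enumeration.
  F_0 := ∅.
  for i = 1, ..., kn:
      F_i := a 2-matching with largest f among those that
             differ from F_{i-1} in at most 4k edges.
      end for
  F := a member of {F_0, ..., F_kn} with largest p.
  Delete a lightest edge from each cycle of F.
  Join the paths (including isolated vertices) into a tour T.
  return T.
  end Local_TSP
```

Figure 1: Algorithm *Local_TSP*

Assume from now on that $n\ge k$. The analysis uses a graph $G'$ with two copies $v_0,v_1$ of each $v\in V$, on *levels* 0 and 1. Over each edge $uv\in E$ lie the four edges $u_iv_j$. Those with $i=j$ are *flat* and weigh $w(uv)$. The other two are *slanted* and weigh $\frac45w(uv)$. A flat edge and a slanted edge over $uv$ always have a common end.

A *lift* of $F\subseteq E$ is a matching of $G'$ that consists of one edge over each edge of $F$. A set that has a lift is necessarily a 2-matching.

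**Lemma 1** *The maximum weight of a lift of a 2-matching $F$ is $f(F)$.*

**Proof:** Adjacent edges of $F$ use different copies of their common vertex, so consecutive flat edges alternate between the levels. Hence a lift has a slanted edge over every odd cycle, and weighs at most $f(F)$. For equality, set aside a lightest edge of each odd cycle and lift all other edges flat, on alternating levels. Each edge set aside then fits as a slanted edge. ∎

**Lemma 2** *Let $F$ be a 2-matching and $H$ a Hamiltonian path. They have lifts $F'$ and $H'$ such that $w(F')=f(F)$, the two lifts of each edge of $F\cap H$ have a common end, and*

$$w(H')-w(F')\ \ge\ w(H)-\tfrac75\,p(F).$$

**Proof:** Start with a lift $F'$ of weight $f(F)$. We may *flip* any component of $F$, that is, exchange the two levels of $F'$ over it. A *run* is a maximal subpath of $H$, with at least one edge, whose edges all belong to $F$ and are flat in $F'$. Runs are vertex disjoint, and each lies in one component of $F$.

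Lift $H$ edge by edge from one end, beginning on level 0. Each later edge must start at the copy that its predecessor left unused.

- An edge outside the runs is lifted flat. If it belongs to $F$ then it is slanted in $F'$, so its two lifts have a common end.
- The first edge of a run is lifted so that it ends at the same copy as in $F'$. The rest of the run is then lifted exactly as in $F'$.

Just before lifting the first run in a component of $F$, flip that component if necessary so that this run also starts at the same copy in $F'$ and $H'$. This affects no earlier run.

Let $Q$ be the set of edges of $H$ that are slanted in $H'$. Then $Q\subseteq F$. Each run contributes at most one edge to $Q$, and the first run in each component contributes none. A cycle $C$ of $F$ of length $l$ contains at most $\lfloor l/2\rfloor$ runs, so $|Q\cap C|\le\lfloor l/2\rfloor-1\le l-3$. Therefore $w(Q\cap C)\le w(C)-3m(C)$.

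The contribution of a component of $F$ to $5f(F)+w(Q)$ is thus at most

- $6w(P)\le7w(P)$ for a path $P$;
- $6w(C)-3m(C)\le7(w(C)-m(C))$ for an even cycle $C$, since $w(C)\ge4m(C)$;
- $6w(C)-4m(C)\le7(w(C)-m(C))$ for an odd cycle $C$, since $w(C)\ge3m(C)$.

Summing gives

$$5f(F)+w(Q)\le7p(F).\tag{1}$$

The lemma follows because $w(H')=w(H)-\frac15w(Q)$. ∎

Call a 2-matching $F$ *poor* if $p(F)<\frac57(1-\frac3k)\,opt$.

**Lemma 3** *If $F$ is poor, then some 2-matching $F^*$ differs from $F$ in at most $4k$ edges and satisfies $f(F^*)>f(F)+\frac{opt}{kn}$.*

**Proof:** Let $H$ be an optimal tour less a lightest edge, so that $w(H)\ge(1-\frac1k)\,opt$. Take $F'$ and $H'$ from Lemma 2. Their symmetric difference $F'\triangle H'$ consists of alternating paths and cycles. Number the $H'$-edges consecutively along each of these, and discard the lightest of the $k$ residue classes modulo $k$. The discarded set $D$ weighs at most $opt/k$.

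Call the nontrivial components of $F'\triangle(H'\setminus D)$ *pieces*. There are at most $n$ pieces, since $G'$ has $2n$ vertices. A piece has at most $2(k-1)$ edges of $H'$, where the factor 2 allows for the point at which the numbering of a cycle restarts. It therefore has fewer than $4k$ edges in all. The gains $g(K)=w(K\cap H')-w(K\cap F')$ of the pieces satisfy

$$\sum_K g(K)=w(H')-w(F')-w(D)\ \ge\ \Big(1-\frac2k\Big)opt-\frac75\,p(F)\ >\ \frac{opt}{k}.\tag{2}$$

So some piece $K$ has $g(K)>\frac{opt}{kn}$.

Since $K$ is a component of the symmetric difference of $F'$ and another matching, $F'\triangle K$ is a matching. It cannot contain two edges over the same edge of $G$, because by Lemma 2 they would have a common end. Hence it is a lift of a 2-matching $F^*$, which differs from $F$ in at most $4k$ edges. By Lemma 1, $f(F^*)\ge w(F'\triangle K)=f(F)+g(K)$. ∎

**Theorem 4** *Algorithm Local_TSP returns a tour $T$ with $w(T)\ge\frac57(1-\frac3k)\,opt$.*

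**Proof:** Otherwise $F_0,\dots,F_{kn}$ are all poor, and Lemma 3 gives $f(F_{kn})>opt$. But (1) gives $f(F_{kn})\le\frac75p(F_{kn})<opt$. ∎

Each of the $kn$ steps examines $O(n^{8k})$ edge sets, so the algorithm is polynomial for fixed $k$. Given $r<\frac57$, any $k$ with $\frac57(1-\frac3k)\ge r$ yields a tour of weight at least $r\,opt$.

## 3 Concluding remarks

The randomized algorithm of [9] has expected ratio $\frac{5(1-\epsilon)}{7-6\epsilon}=\frac57\big(1-\frac{\epsilon}{7-6\epsilon}\big)$ and takes $O(n^3)$ time for fixed $0<\epsilon<1$. The next theorem gives the same bounds when $k\ge28/\epsilon$. It replaces the enumeration in each step by color-coding [2] from a random starting vertex, the latter as in [14]. Its hidden constant is $k^{O(k)}$.

**Theorem 5** *For fixed $k\ge4$, a randomized algorithm finds in $O(n^3)$ time a tour of expected weight at least $\frac57(1-\frac4k)\,opt$.*

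**Proof:** Replace the step of *Local_TSP* at the current 2-matching $F$ by the following.

1. Construct the lift of Lemma 1 and flip each component with probability $\frac12$. Call the result $A$.
2. Over each $e\in E$ choose one of the four edges at random. Reject it if $e\in F$ and it is disjoint from the edge of $A$ over $e$. Let $R$ consist of $A$ and the accepted edges.
3. Label each vertex of $G'$ at random from $\{1,\dots,4k\}$, and choose a random vertex $s$ of $G'$.
4. A *candidate* is an $A$-alternating path or cycle $K$ in $R$ whose vertices, starting from $s$, are labeled $1,2,3,\dots$, and for which $A\triangle K$ is a matching. Find a candidate, if there is one, that maximizes $w(A\triangle K)$. If this weight exceeds $w(A)$, replace $F$ by the 2-matching under $A\triangle K$.

All random choices are uniform and independent. Every matching in $R$ is a lift, so by Lemma 1 a replacement raises $f$ by at least $w(A\triangle K)-w(A)$. In particular, $f$ never decreases.

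A step takes $O(n^2)$ time. Indeed, fix whether the first edge of $K$ is in $A$. The correctly labeled alternating paths are then the paths from $s$ in an acyclic digraph, and one pass finds a path of largest gain to every vertex $t$. Whether such a path, or the cycle obtained by adding $ts$, is a candidate does not depend on its inner vertices.

Suppose that $F$ is poor. Form the pieces of Lemma 3, starting the proof of Lemma 2 from the unflipped lift in item 1, so that $F'$ and $A$ differ only by flips. Fix an order of traversal of each piece. For a given piece $K$, the following hold together with probability at least $c=2^{-4k}\,4^{-2k}\,(4k)^{-4k}$:

- $A$ agrees with $F'$ over every component of $F$ that has a vertex under $K$;
- the edges of $K\cap H'$ are chosen in item 2 (and then accepted, by Lemma 2);
- the vertices of $K$ are labeled $1,2,3,\dots$ in order.

If in addition $s$ is the first vertex of $K$, then $K$ is a candidate with gain $g(K)$. Distinct pieces have distinct first vertices. By (2), the expected increase of $f$ is therefore at least $\frac{c}{2n}\sum_K\max\{g(K),0\}\ge\frac{c\,opt}{2kn}$.

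Perform $N=\lceil3k^2n/c\rceil=O(n)$ steps, and let $\pi$ be the probability that all the 2-matchings visited are poor. We may assume $opt>0$. By (1), $f$ never exceeds $\frac75opt$, so $N\pi\frac{c\,opt}{2kn}\le\frac75opt$ and $\pi\le\frac1k$. The expected weight of the tour is at least $(1-\frac1k)\frac57(1-\frac3k)\,opt\ge\frac57(1-\frac4k)\,opt$. ∎

One published result makes the exponent of the deterministic algorithm independent of $k$ as well. For fixed $t$, one can construct in $O(b\log b)$ time a set of $O(\log b)$ binary strings of length $b$ that shows every pattern on every $t$ positions [12]. Take $k$ to be a power of 2. The three events above prescribe a bounded number of the $O(n^2)$ random bits of a step. Trying every string with every $s$ thus achieves the gain of Lemma 3, and the bound of Theorem 4 is reached in $O(n^4\log n)$ time for fixed $k$.

Finally, exact matching can also be removed from Serdyukov's algorithm, by running separate local searches for a matching and for a 2-matching (see [14] and [5, Lemma 2]) before moving edges between them. That route has comparable length and gives ratios approaching $\frac34$. The odd cycle penalty is what allows a single search and a single tour to suffice here.

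## References

[1] S. Alipour and A. Nowzari, "Sublinear-time and semi-streaming algorithms for path cover and TSP," arXiv:2610.18701 (2026).

[2] N. Alon, R. Yuster and U. Zwick, "Color-coding," *Journal of the ACM* **42** (1995) 844-856.

[3] S. Behnezhad, M. Roghani, A. Rubinstein and A. Saberi, "Sublinear algorithms for TSP via path covers," arXiv:2301.05350 (2023).

[4] P. Berman and M. Karpinski, "8/7-approximation algorithm for (1,2)-TSP," *17th ACM-SIAM Symposium on Discrete Algorithms (SODA)* (2006) 641-648.

[5] M. Bosch-Calvo, F. Grandoni, Y. Kobayashi and T. Noguchi, "A PTAS for weighted triangle-free 2-matching," arXiv:2603.09144 (2026).

[6] S. Dudycz, J. Marcinkowski, K. Paluch and B. Rybicki, "A 4/5-approximation algorithm for the maximum traveling salesman problem," arXiv:1512.09236.

[7] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *Journal of Research of the National Bureau of Standards* **69B** (1965) 125-130.

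[8] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey, "An analysis of approximations for finding a maximum weight Hamiltonian circuit," *Operations Research* **27** (1979) 799-809.

[9] R. Hassin and S. Rubinstein, "An approximation algorithm for the maximum traveling salesman problem," *Information Processing Letters* **67** (1998) 125-130.

[10] S. Khanna, R. Motwani, M. Sudan and U. Vazirani, "On syntactic versus computational views of approximability," *SIAM Journal on Computing* **28** (1998) 164-191.

[11] T. Mömke, "Weighted triangle-free 2-matchings," arXiv:2612.28292 (2026).

[12] M. Naor, L. J. Schulman and A. Srinivasan, "Splitters and near-optimal derandomization," *36th IEEE Symposium on Foundations of Computer Science (FOCS)* (1995) 182-191.

[13] K. Paluch, M. Mucha and A. Mądry, "A 7/9-approximation algorithm for the maximum traveling salesman problem," arXiv:0812.5101.

[14] S. Pettie and P. Sanders, "A simpler linear time 2/3 − ε approximation for maximum weight matching," *Information Processing Letters* **91** (2004) 271-276.

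[15] A. I. Serdyukov, "An algorithm with an estimate for the traveling salesman problem of the maximum" (in Russian), *Upravlyaemye Sistemy* **25** (1984) 80-86.
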